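# Smoothness and Determination by Two Moments Under Spatial Dirichlet Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A realization $G$ of a spatial Dirichlet process is a non-Gaussian distribution on surfaces. We ask whether its mean surface and covariance function nevertheless determine it. For base measures with a finite logarithmic moment in $L^2$, we prove that $G$ is almost surely a function of these two moments whenever the base measure gives no mass to compact sets whose Kolmogorov widths satisfy $\sum_n 1/\log(1/d_n)<\infty$. Subject to the moment condition, this covers all mixtures of continuous stationary Gaussian fields having spectral densities. As a condition on widths, the criterion is sharp. We illustrate with a base measure that mixes the squared exponential covariance over its range. On an interval the two moments determine $G$, whereas under the periodic version of the same model they reveal none of its atoms.

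## 1 Introduction

Much of the analysis of spatial data is conducted through a mean surface and a covariance function. They supply kriging predictors, they decide mean square continuity and differentiability, and their derivatives give the moments of gradients (Banerjee et al., 2003). Under a Gaussian model they specify the entire distribution.

The spatial Dirichlet process (SDP) of Gelfand et al. (2005) was introduced to escape Gaussianity and stationarity. The law $G$ of the surface is now random, and is supported on countably many surfaces drawn from a base measure $G_0$. Guindani and Gelfand (2006) study the smoothness of a field with law $G$. They compute its mean and covariance given $G$, along with those of its finite difference and directional derivative processes. We ask how much of $G$ is contained in these moments.

Experience with mixtures suggests that much is lost, since a sum of rank one operators is unchanged when its factors are rotated. Identification results therefore usually require third moments (Kruskal, 1977; Anandkumar et al., 2014). For general mixing laws and unrestricted competitors, Newman (2026) obtains uniqueness from moments of order three or four, and shows that under his hypotheses these orders cannot be lowered. Second moments are known to suffice for finitely many components with special structure, such as jointly irreducible distributions (Vandermeulen and Scott, 2019) or suitably independent sign vectors (Kueng and Tropp, 2021). Work on Dirichlet means, such as Lijoi and Regazzini (2004), recovers the base measure from the *law* of the mean, which is a different problem.

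The closest precedent concerns Gaussian components. Independent Gaussian vectors in high dimension are nearly orthogonal (see Hall et al., 2005), so the coefficients of an infinite Wishart sum can be read from the eigenvalues of its large submatrices (Olshanski and Vershik, 1996). This mechanism essentially settles our question for a single Gaussian base measure. It relies on one linear transformation whitening all the atoms, and that is unavailable once the atoms differ in range or smoothness.

We give a criterion that requires no Gaussian structure and that, to our knowledge, is new. Under a logarithmic moment condition, $G$ is almost surely determined by its mean and covariance unless $G_0$ charges a set that is extremely well approximated by finite dimensional spaces. The dividing line is the convergence of $\sum_n1/\log(1/d_n)$, where $d_n$ is the error of the best $n$-dimensional approximation. For every rate on the convergent side we construct a base measure under which no atom can be recovered. We also show that finite truncations of the SDP are determined as soon as $G_0$ charges no finite dimensional subspace.

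Section 2 reviews the SDP and Kolmogorov widths. Section 3 states the main results, and Section 4 applies them to stationary base measures, gradients and prediction. Section 5 presents an example and Section 6 closes with some open questions. Proofs are in the Appendix.

## 2 A Review

### 2.1 The Spatial Dirichlet Process and Its Moments

Let $D\subset\mathbb R^d$ be compact with nonempty interior, and regard surfaces as elements of $H=L^2(D)$. Throughout, a *base measure* is a Borel probability measure $G_0$ on $H$ such that

$$\int\log(1+\|\theta\|)\,G_0(d\theta)<\infty. \tag{1}$$

For $\nu>0$, we write $G\sim SDP(\nu G_0)$ if

$$G=\sum_{j\ge1}p_j\delta_{\theta_j^*},\qquad p_j=q_j\prod_{i<j}(1-q_i),$$

where the $q_j\sim\mathrm{Beta}(1,\nu)$ and the atoms $\theta_j^*\sim G_0$ are all independent (Sethuraman, 1994). Almost surely (a.s.), $j^{-1}\log p_j\to-1/\nu$, and (1) gives $j^{-1}\log(1+\|\theta_j^*\|)\to0$. Hence $\sum_jp_j\|\theta^*_j\|^2<\infty$; compare Feigin and Tweedie (1989). A field $Y$ with law $G$ then has mean and covariance

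$$m_G(s)=\sum_jp_j\theta_j^*(s),\qquad C_G(s,s')=\sum_jp_j\theta_j^*(s)\theta_j^*(s')-m_G(s)m_G(s').$$

We use two standard facts. First, if $\gamma\sim\mathrm{Gamma}(\nu,1)$ is independent of the weights and atoms, the points $(\gamma p_j,\theta_j^*)$ form a Poisson process with intensity

$$\nu w^{-1}e^{-w}\,dw\,G_0(d\theta) \tag{2}$$

(Ferguson, 1973; Kingman, 1993, ch. 9). Second, a Poisson process $\Xi$ with $\sigma$-finite intensity $\lambda$ satisfies Mecke's formula $E\sum_{z\in\Xi}h(z,\Xi-\delta_z)=\int Eh(z,\Xi)\,\lambda(dz)$ for measurable $h\ge0$ (Last and Penrose, 2017, Theorem 4.1).

### 2.2 Widths as a Measure of Smoothness

The Kolmogorov widths of a nonempty compact subset $E$ of a Hilbert space are

$$d_n(E)=\inf_{\dim L\le n}\ \sup_{\theta\in E}\operatorname{dist}(\theta,L),$$

where $L$ ranges over linear subspaces (Pinkus, 1985). They decay polynomially for Sobolev balls, and geometrically for the usual classes of analytic functions on an interval. We need the following terminology.

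DEFINITION *A compact set $E$ is **thin** if*

$$\sum_{n\ge0}\frac1{\max\{1,\log(1/d_n(E))\}}<\infty,$$

*where terms with $d_n(E)=0$ count as zero. A probability measure is **thick** if it assigns probability zero to every thin set.*

Thus widths $e^{-n^2}$ make a set thin, whereas widths $e^{-n}$ or $e^{-n\log n}$ do not. Any mixture of thick measures is thick.

## 3 Determination of the Spatial Dirichlet Process by Two Moments

DEFINITION *A random distribution $G$ is **determined by two moments** if $G=\Phi(m_G,C_G)$ a.s. for some Borel map $\Phi$. Its atoms are **hidden** if, for every Borel map $\Psi$ with values in $H$, the surface $\Psi(m_G,C_G)$ is a.s. not an atom of $G$.*

The map $\Phi$ may depend on the prior. Determination is thus uniqueness within a set of prior probability one. Uniqueness among all distributions is impossible, since there is always a Gaussian law with the same two moments. Hidden atoms rule out determination, because otherwise $\Psi$ could return the heaviest atom of $\Phi(m_G,C_G)$.

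### 3.1 A Sufficient Condition

It helps to begin with a mean zero Gaussian $G_0$ having continuous paths. Take $N$ sites at which its covariance matrix $\Sigma_N$ is nonsingular, and let $M_N$ be the matrix of values of $C_G(s,s')+m_G(s)m_G(s')$ at those sites. Then

$$N^{-1}\Sigma_N^{-1/2}M_N\Sigma_N^{-1/2}=N^{-1}\sum_jp_jz_jz_j^T,$$

with independent standard normal vectors $z_j$. The $z_j/\sqrt N$ are nearly orthonormal, so the right side is nearly a spectral decomposition. This is the mechanism recalled in the Introduction.

For a general base measure, a transformation that makes the atoms nearly orthogonal may give them wildly different lengths. Many atoms of tiny weight can then swamp the leading ones. Our main result shows that thickness is enough to overcome this.

PROPOSITION 1 *Let $G_0$ be a thick base measure, let $\nu>0$ and let $G\sim SDP(\nu G_0)$. Then*

*(a) $G$ is determined by two moments;*

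*(b) a.s., the affine functionals $\theta\mapsto a+\langle h,\theta\rangle$, with $a\in\mathbb R$ and $h\in H$, are dense in $L^2(G)$.*

*Both conclusions also hold for every mean zero Gaussian $G_0$, thick or not, whose covariance has infinite rank.*

In general both moments are needed. In the Gaussian case, $G$ and its reflection through the origin have the same prior law and the same covariance, while $\theta_1^*$ has a nondegenerate Gaussian law given $m_G$ and the weights.

### 3.2 Sharpness of the Condition

The Gaussian case shows that thickness is not necessary for an individual base measure. However, no weaker lower bound on widths will do. Let $1>a_1\ge a_2\ge\cdots>0$ with $a_n\to0$. Denote by $\mathcal B(a)$ the class of base measures under which every compact set $E$ of positive probability has $d_n(E)\ge a_n$ for all large $n$.

PROPOSITION 2 *Fix $\nu>0$. Then $G\sim SDP(\nu G_0)$ is determined by two moments for every $G_0\in\mathcal B(a)$ if and only if*

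$$\sum_{n\ge1}\frac1{\log(1/a_n)}=\infty.$$

*If the series converges, $\mathcal B(a)$ contains a countable mixture of mean zero Gaussian measures under which the atoms are hidden for every $\nu$. When $D=[0,2\pi]$, this mixture can be taken stationary with analytic paths.*

The failure is caused by the infinitely many small weights, as the next result shows.

PROPOSITION 3 *Suppose $G_0$ assigns probability zero to every finite dimensional subspace. Let $G=\sum_{j=1}^kp_j\delta_{\theta_j^*}$, where $k<\infty$, the atoms are i.i.d. from $G_0$, and the weights are positive and independent of the atoms. If $p_i/p_j$ has a continuous distribution whenever $i\ne j$, then $G$ is determined by two moments.*

This covers truncated stick-breaking, where $q_k=1$, as well as finite Dirichlet weights.

## 4 Stationary Base Measures, Gradients and Prediction

Thickness holds for the customary geostatistical models.

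PROPOSITION 4 *Let $\xi$ be a mean zero stationary Gaussian field on $\mathbb R^d$ with continuous paths, whose spectral measure has a nonzero absolutely continuous part. Let $g:\mathbb R\to\mathbb R$ be continuously differentiable with $g'>0$. Then the law of $\{g(\xi(s)):s\in D\}$ is thick.*

So, subject to (1), Proposition 1 applies to Matérn, power exponential and log-Gaussian base measures. It continues to apply when each atom draws its own mean level, variance, range and smoothness from an arbitrary distribution.

Next, consider a mixture of Gaussian fields as in Proposition 4, with continuously differentiable paths, and fix a unit vector $\mathbf u$. The law of the directional derivative $D_{\mathbf u}Y$ given $G$ is $G'_{\mathbf u}=\sum_jp_j\delta_{D_{\mathbf u}\theta_j^*}$, again an SDP (Guindani and Gelfand, 2006, Section 4). Differentiation multiplies each spectral measure by $(\mathbf u^T\omega)^2$, which is positive almost everywhere, so the new base measure is thick. Provided it satisfies (1), the mean and covariance of $D_{\mathbf u}Y$ therefore determine the whole of $G'_{\mathbf u}$, including any skewness or multimodality of the gradient.

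Part (b) has a consequence for prediction. Let $U\subset D$ be any closed ball, and let the base measure be a mixture of the laws in Proposition 4. Its restriction to $U$ is thick, so the atoms have distinct restrictions and (b) applies in $L^2(U)$. Hence, given $G$, every square integrable functional of the whole surface is a mean square limit of affine predictors based on $U$ alone.

## 5 An Example

Let $D=[0,2\pi]$. Consider the squared exponential covariance and its periodic version,

$$K_\tau(h)=\frac{e^{-h^2/(8\tau)}}{\sqrt{8\pi\tau}},\qquad \widetilde K_\tau(h)=\sum_{k\in\mathbb Z}K_\tau(h+2\pi k)=\frac1{2\pi}\sum_{n\in\mathbb Z}e^{-2\tau n^2}\cos nh.$$

To draw from $G_0$, take $\tau$ uniform on $(0,1)$ and then draw a mean zero Gaussian process with covariance $K_\tau$. Define $\widetilde G_0$ likewise from $\widetilde K_\tau$. Each atom thus has its own range. Both base measures are stationary, have analytic paths and satisfy $E\|\theta\|^2<\infty$.

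PROPOSITION 5 *For every $\nu>0$, a realization of $SDP(\nu G_0)$ is determined by two moments, whereas the atoms of a realization of $SDP(\nu\widetilde G_0)$ are hidden. Every finite stick-breaking truncation of either process is determined by two moments.*

Under $\widetilde G_0$, the proof shows that not even one Fourier coefficient of an atom can be computed from the moments. The contrast reflects the different small ball behavior of smooth Gaussian processes with continuous and with discrete spectra, established by Aurzada et al. (2009).

## 6 Summary and Extensions

For thick base measures, a realization of the SDP contains no information beyond its mean and covariance. The same is true under any posterior that is absolutely continuous with respect to the prior. In particular, conditioning such an SDP on its two moments leaves no freedom in the shape of the distribution.

Our results concern exact moments over a continuum of sites. We make no claim that $\Phi$ is continuous, and rates of recovery from estimated moments remain open. It would also be of interest to find the threshold for weights with polynomial decay, such as those of the Pitman–Yor process.

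## Appendix

Put $\mathbb H=\mathbb R\oplus H$ and $x_j=(1,\theta_j^*)$, and let $\mu$ be the law of $x_j$. Knowing $(m_G,C_G)$ is equivalent to knowing the trace class operator

$$M=\sum_jp_j\,x_j\otimes x_j.$$

Write $|\cdot|$ for the Euclidean norm and let $f(a)=a/(1+a)$. For positive semidefinite $B$, the operator $f(B)=I-(I+B)^{-1}$ is increasing in $B$ for the semidefinite order $\preceq$. With $R=(I+B)^{-1}$ and $w\ge0$,

$$(I+B+wyy^T)^{-1}y=\frac{Ry}{1+w\,y^TRy},\qquad |Ry|^2\le y^TRy. \tag{3}$$

Lemma 1 reduces determination to finding suitable linear maps. Lemma 2 constructs them and Lemma 3 bounds their eigenvalues.

LEMMA 1 *Let $G$ be an SDP, or a finite sum as in Proposition 3. Let $\gamma>0$ be a random variable independent of the weights and atoms. Suppose there are nonrandom bounded linear maps $W_r:\mathbb H\to\mathbb R^{N_r}$ such that*

$$|W_rx|\to\infty\ \text{ for $\mu$-almost every }x,\qquad Ef(\gamma W_rMW_r^*)\preceq2^{-r}I. \tag{4}$$

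*Then (a) and (b) of Proposition 1 hold.*

*Proof:* Put $v_j=\sqrt{p_j}\,x_j$ and $v_{jr}=W_rv_j$. Define

$$B_{jr}=\sum_{i\ne j}v_{ir}v_{ir}^T,\qquad \eta_{jr}=\frac{v_{jr}^Tf(B_{jr})v_{jr}}{|v_{jr}|^2},$$

with $0/0=0$. We first show that a.s., for all $j$ and all $i\ne j$, as $r\to\infty$,

$$|v_{jr}|\to\infty,\qquad\eta_{jr}\to0,\qquad |v_{ir}|/|v_{jr}|\not\to1. \tag{5}$$

The first statement follows from (4). For the second, the direction of $v_{jr}$ depends only on $x_j$, so it is independent of $\gamma B_{jr}\preceq\gamma W_rMW_r^*$. Since $\min(1,\gamma)f(B)\preceq f(\gamma B)$, (4) gives $E[\min(1,\gamma)\eta_{jr}]\le2^{-r}$, which is summable. For the third, convergence to 1 would force $p_j/p_i=\lim_r|W_rx_i|^2/|W_rx_j|^2$. This has probability zero, because $p_j/p_i$ has a continuous law and is independent of the atoms.

Fix a configuration with $\sum_j\|v_j\|^2<\infty$ that satisfies (5). Let $e_j$ be the unit vectors of $\ell^2$, or of $\mathbb R^k$ in the finite case. Define the operator $V$ by $Ve_j=v_j$, so that $VV^*=M$. For $0<t\le1$, set

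$$F_{rt}=f(tV^*W_r^*W_rV)=tV^*W_r^*(I+tW_rMW_r^*)^{-1}W_rV.$$

We claim that whenever $v_{jr}\neq0$ and $\eta_{jr}\le1/2$,

$$\big\|F_{rt}e_j-f(t|v_{jr}|^2)e_j\big\|^2\le\eta_{jr}. \tag{6}$$

Write $v=v_{jr}$, $B=B_{jr}$, $\eta=\eta_{jr}$, $R=(I+tB)^{-1}$, $a=t|v|^2$ and $b=tv^TRv$. Then $0\le a-b=tv^Tf(tB)v\le a\eta$. By (3), the $j$th entry of $F_{rt}e_j$ is $f(b)$, and $0\le f(a)-f(b)\le\eta$. The $i$th entry, for $i\ne j$, is $tv_{ir}^TRv/(1+b)$. The squares of these entries sum to

$$\frac{t\,v^TR(tB)Rv}{(1+b)^2}\le\frac{a\eta}{4b}\le\frac\eta2,$$

since $R(tB)R\preceq f(B)$ and $b\ge a/2$. As $\eta^2\le\eta/2$, (6) follows.

Taking $t=1$ gives $F_{r1}e_j\to e_j$. If $Vc=0$, then $F_{r1}c=0$, so $c_j=\lim_r\langle c,F_{r1}e_j\rangle=0$. Thus $V$ is injective. If $g\in L^2(G)$ is orthogonal to all affine functionals, the sequence $c_j=\sqrt{p_j}\,g(\theta^*_j)$ satisfies $Vc=0$, so $g=0$. This proves (b).

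Now take a second such configuration, marked by primes, with the same $M$. Both $V$ and $V'$ are injective and $VV^*=V'V'^*$. By polar decomposition, $V'=VO$ for a unitary operator $O$. Consequently $F_{rt}O=OF'_{rt}$. Comparing the $(j,l)$ entries and using (6), we get for large $r$ and every $t\le1$,

$$|O_{jl}|\,\big|f(t|v_{jr}|^2)-f(t|v'_{lr}|^2)\big|\le\sqrt{\eta_{jr}}+\sqrt{\eta'_{lr}}.$$

If $O_{jl}\ne0$, the choice $t=|v_{jr}|^{-2}$ shows that $|v'_{lr}|/|v_{jr}|\to1$. By the last part of (5), each column of $O$ has only one nonzero entry. So $O$ is a signed permutation, and after relabeling,

$$\sqrt{p_j'}\,(1,\theta_j^{*\prime})=\pm\sqrt{p_j}\,(1,\theta_j^*).$$

The first coordinate fixes the sign and the weight. Hence $G'=G$.

Finally, by Lusin's theorem, almost all configurations lie in a countable union of compact sets on which (5) holds and $(M,G)$ is continuous. The image of this union under $(M,G)$ is $\sigma$-compact, and we have shown that it is the graph of a function. That function is therefore Borel, proving (a). ∎

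The next lemma is a matrix version of the existence of M-functionals of scatter (Maronna, 1976; Tyler, 1987; Dümbgen et al., 2015) and of radial isotropic position (Forster, 2002). Its variational proof follows that literature.

LEMMA 2 *Let $S$ be an a.s. positive definite random $N\times N$ matrix and let $0<\varepsilon<1$. There is a nonrandom positive definite $T$ with $Ef(TST)=\varepsilon I$.*

*Proof:* For positive definite $A$ with eigenvalues $\alpha_i$, put $\ell_\pm(A)=\sum_i\max(\pm\log\alpha_i,0)$ and

$$\Delta(A)=\log\det(I+AS)-\log\det(I+S).$$

The quantity $\det(I+AS)=\det A\,\det(A^{-1}+S)$ is increasing in $A$. Replacing the eigenvalues of $A$ by $\min(\alpha_i,1)$ or by $\max(\alpha_i,1)$ therefore gives $-\ell_-\le\Delta\le\ell_+$. So $\mathcal J(A)=E\Delta(A)-\varepsilon\log\det A$ is finite and continuous.

Choose $0<\delta<\min(\varepsilon,1-\varepsilon)$, and $c\in(0,1)$ such that $cI\preceq S\preceq c^{-1}I$ with probability at least $1-\delta$. On that event, $\Delta\ge\ell_+-c'$ for a constant $c'\ge0$. Hence

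$$\mathcal J(A)\ge(1-\delta-\varepsilon)\ell_+(A)+(\varepsilon-\delta)\ell_-(A)-c',$$

and $\mathcal J$ attains its minimum at some $A=T^2$. For symmetric $Z$ and small $h$,

$$\mathcal J(T(I+hZ)T)-\mathcal J(T^2)=E\log\det\{I+hZf(TST)\}-\varepsilon\log\det(I+hZ).$$

Differentiating at $h=0$ gives $\operatorname{tr}[Z\{Ef(TST)-\varepsilon I\}]=0$ for every such $Z$. ∎

LEMMA 3 *Let $X$ be a random vector in $\mathbb R^N$ with law $\lambda$ and $E\log^+|X|<\infty$. Let $(w_j,X_j)$ be the points of a Poisson process with intensity $\nu w^{-1}e^{-w}dw\,\lambda(dx)$, and put $S=\sum_jw_jX_jX_j^T$. Suppose $T$ is positive definite with eigenvalues $e^{u_i/2}$, and $Ef(TST)=\varepsilon I$. Then*

$$\sum_{i=1}^N\frac1{\max(1,u_i)}\le\frac\nu\varepsilon\big(12+8E\log^+|X|\big). \tag{7}$$

*Proof:* Put $y_j=TX_j$, $B=TST$, $R=(I+B)^{-1}$ and

$$K_j=y_j^T(I+B-w_jy_jy_j^T)^{-1}y_j.$$

Fix $u\ge1$. Let $Q$ be the orthogonal projection onto the eigenvectors of $T$ with $u_i\le u$, and let $n(u)$ be its rank. Define

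$$J=\{j:K_j\le e^{2u}\ \text{ or }\ |X_j|>w_j^{-1/8}\},\qquad B_0=\sum_{j\notin J}w_jy_jy_j^T,\qquad R_0=(I+B_0)^{-1}.$$

Then $f(B)=(R_0-R)+f(B_0)$, and we bound the two parts separately.

Since $R_0-R\succeq0$ and $Q\preceq I\preceq R_0^{-1}$, we have by (3)

$$\operatorname{tr}Q(R_0-R)\le\operatorname{tr}R_0^{-1}(R_0-R)=\operatorname{tr}(B-B_0)R=\sum_{j\in J}f(w_jK_j).$$

For $j\notin J$, put $K_j^0=y_j^T(I+B_0-w_jy_jy_j^T)^{-1}y_j$. Then $K_j^0\ge K_j>e^{2u}$ and $|Qy_j|\le e^{u/2}w_j^{-1/8}$. Using (3) and $1+a\ge a^{3/4}$,

$$w_j|R_0y_j|\le\frac{w_j\sqrt{K^0_j}}{1+w_jK^0_j}\le w_j^{1/4}(K_j^0)^{-1/4}\le w_j^{1/4}e^{-u/2}.$$

Therefore $\operatorname{tr}Qf(B_0)=\sum_{j\notin J}w_j(Qy_j)^TR_0y_j\le\sum_jw_j^{1/8}$. Altogether,

$$\operatorname{tr}Qf(B)\le\sum_jf(w_jK_j)1\{K_j\le e^{2u}\}+\#\{j:|X_j|>w_j^{-1/8}\}+\sum_jw_j^{1/8}.$$

The left side has expectation $\varepsilon n(u)$. The last two terms have expectations at most $\nu(1+8E\log^+|X|)$ and $\nu\Gamma(1/8)<8\nu$. For the first term, let $K=(TX)^TR(TX)$, with $X$ independent of $S$. Integration by parts and Jensen's inequality give

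$$\int_0^\infty f(wK)w^{-1}e^{-w}dw=\int_0^\infty\log(1+wK)e^{-w}dw\le\log(1+K).$$

So Mecke's formula yields

$$\varepsilon n(u)\le\nu E\big[\log(1+K)1\{K\le e^{2u}\}\big]+\nu(9+8E\log^+|X|).$$

Integrate against $u^{-2}du$ over $[1,\infty)$. The left side becomes $\varepsilon\sum_i1/\max(1,u_i)$. The first term on the right becomes

$$\nu E\,\frac{\log(1+K)}{\max(1,\tfrac12\log K)}\le3\nu.$$

This proves (7). ∎

*Proof of Proposition 1:* We verify (4). Let $G_0$ be thick and take $\gamma$ as in (2). The closed linear span $\mathbb H_0$ of the support of $\mu$ is infinite dimensional, since finite dimensional compact sets are thin. Let $\Pi_N:\mathbb H\to\mathbb R^N$ give the first $N$ coordinates in an orthonormal basis of $\mathbb H_0$. The vectors $\Pi_Nx_j$ a.s. span $\mathbb R^N$, so $S_N=\gamma\Pi_NM\Pi_N^*$ is a.s. positive definite.

Fix $\varepsilon\in(0,1)$ and apply Lemma 2 to $S_N$. We obtain $T_N$, with eigenvalues $\exp(u_i^N/2)$ in increasing order. By (1) and Lemma 3, the sums $\sum_i1/\max(1,u_i^N)$ are bounded in $N$. We claim that

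$$|T_N\Pi_Nx|\to\infty\quad\text{in }\mu\text{-probability}. \tag{8}$$

Otherwise there are $b,\delta>0$ with $\mu(|T_N\Pi_Nx|\le b)\ge2\delta$ along a subsequence. Choose a compact $\mathcal K\subset\mathbb H_0$ with $\mu(\mathcal K)>1-\delta$. The compact sets $E_N=\{x\in\mathcal K:|T_N\Pi_Nx|\le b\}$ then have probability at least $\delta$. Approximation by the first $n<N$ eigenvectors of $T_N$ gives

$$d_n(E_N)\le b\exp(-u^N_{n+1}/2)+\sup_{x\in\mathcal K}\|x-\Pi_N^*\Pi_Nx\|,$$

and the last term tends to zero.

Pass to a further subsequence along which $E_N$ converges in Hausdorff distance to a compact $E\subset\mathcal K$, and $u_n^N\to u_n\in[-\infty,\infty]$ for each $n$. Every neighborhood of $E$ eventually contains $E_N$, and widths are continuous in Hausdorff distance. Hence

$$\mu(E)\ge\delta,\qquad d_n(E)\le b\,e^{-u_{n+1}/2}. \tag{9}$$

Fatou's lemma gives $\sum_n1/\max(1,u_n)<\infty$. In particular $u_n\to\infty$, so $\log(1/d_n(E))\ge u_{n+1}/4$ for large $n$, and $E$ is thin. Its projection onto $H$ is thin and has $G_0$-probability at least $\delta$. This contradiction proves (8).

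For each $r$, take $\varepsilon=2^{-r}$ and choose $N$ with $\mu(|T_N\Pi_Nx|\le r)\le2^{-r}$. By the Borel–Cantelli lemma, the maps $W_r=T_N\Pi_N$ satisfy (4).

In the Gaussian case, let $z_1(\theta),z_2(\theta),\ldots$ be the standardized Karhunen–Loève coefficients. Take $\gamma=1$, $N=4^r$ and $W_r(a,\theta)=N^{-1/4}(z_1(\theta),\ldots,z_N(\theta))$. Then $|W_rx|\to\infty$ by the strong law of large numbers, and $Ef(W_rMW_r^*)\preceq E\,W_rMW_r^*=2^{-r}I$. ∎

The negative results rest on the following lemma. It shows that the small atoms can compensate exactly for a change in any given atom.

LEMMA 4 *Let $(\phi_l)_{l\ge1}$ be an orthonormal basis of $H$. Let $G_0$ be the law of $\theta=\sum_l\sigma_l(\tau)z_l\phi_l$, where the type $\tau$ has law $P_0$ and the $z_l$ are i.i.d. standard normal, independent of $\tau$. Assume that $E\|\theta\|^2<\infty$ and that each function $\sigma_l(\cdot)$ is bounded away from $0$ and $\infty$. Suppose there are positive numbers $\rho_l$, $b_l$ and an integer $\kappa\ge1$ such that*

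*(i) $\sum_l\sigma_l(\tau)/\rho_l<\infty$ for every $\tau$;*

*(ii) $b_iP_0(I_i)/i\to\infty$, where*

$$I_i=\Big\{\tau:\ \sigma_i(\tau)\ge e^{b_i}\rho_i,\ \ \sum_{l>\kappa i}\sigma_l(\tau)/\rho_l\le1\Big\}.$$

*Then for $G\sim SDP(\nu G_0)$ with any $\nu>0$, for all $j$ and $l_0$, and for every real Borel function $\psi$,*

$$P\{\langle\theta_j^*,\phi_{l_0}\rangle=\psi(m_G,C_G)\}=0.$$

*In particular, the atoms are hidden.*

*Proof:* Let $\tau_k$ be the type of $\theta^*_k$. Let $y_k=(y_{kl})_{l\ge1}$ be its coefficient sequence, with entry $l_0$ replaced by 1. Let $\mathbb B$ be the Banach space of sequences with finite norm $\|y\|_\rho=\sum_l|y_l|/\rho_l$. By (i), all the $y_k$ a.s. belong to $\mathbb B$.

Almost surely $\sum_kp_k|y_{kl}|<\infty$ for each $l$, so $c\mapsto\sum_kc_kp_ky_{kl}$ is continuous on $\ell^2$. With sums taken coordinatewise, we first prove that a.s.

$$\mathbb B\subset\mathcal R:=\Big\{\sum_{k>j+1}c_kp_ky_k:\ c\in\ell^2\Big\}. \tag{10}$$

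Take $i>l_0$ large enough that $P_0(I_i)>0$. Let $A_i$ consist of the first $\kappa i$ indices $k>j+1$ with $\tau_k\in I_i$. By Chernoff's bound,

$$P\{\max A_i>j+2+2\kappa i/P_0(I_i)\}\le e^{-\kappa i/4}.$$

So by (ii) and the Borel–Cantelli lemma, $\max A_i=o(b_i)$ a.s. Also $p_k\ge e^{-ck}$ for all $k$, with a finite random $c$. Thus, a.s. for large $i$,

$$\min_{k\in A_i}p_k\ge e^{-b_i/2}. \tag{11}$$

Consider the square matrix $(y_{kl})$ with rows $l\le\kappa i$ and columns $k\in A_i$. Given the types, it has one row of ones, and its other entries are independent nondegenerate normals. It is therefore a.s. invertible. Choose $g^i\in\mathbb R^{A_i}$ so that $r_i=\sum_{k\in A_i}g_k^iy_k$ agrees with the unit sequence $e_i$ in its first $\kappa i$ coordinates.

Now $1/|g^i|$ is the absolute inner product of row $i$ with a unit vector orthogonal to the other rows. Given the types and those rows, this inner product is normal with standard deviation at least $e^{b_i}\rho_i$. Hence

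$$P(\rho_i|g^i|>i^2e^{-b_i})\le i^{-2}.$$

Given the types and the whole square matrix, the definition of $I_i$ shows that $\|r_i-e_i\|_\rho$ has expectation at most $\sum_k|g^i_k|\le\sqrt{\kappa i}\,|g^i|$. Note that $b_i/i\to\infty$ by (ii). Markov's inequality and the Borel–Cantelli lemma now give an a.s. finite $i_0$ such that, for $i\ge i_0$, (11) holds and

$$\rho_i|g^i|\le i^2e^{-b_i},\qquad \rho_i\|r_i-e_i\|_\rho\le i^4\sqrt{\kappa i}\,e^{-b_i}\le\tfrac12.$$

Let $\mathbb B_0\subset\mathbb B$ consist of the sequences supported on $i\ge i_0$. The map $a\mapsto\sum_{i\ge i_0}a_ir_i$ sends $\mathbb B_0$ into itself and is within $1/2$ of the identity in operator norm. It is therefore onto. Moreover,

$$\sum_ia_ir_i=\sum_kc_kp_ky_k,\qquad\text{where}\quad c_k=p_k^{-1}\sum_{i:\,k\in A_i}a_ig_k^i,$$

and

$$\|c\|_2\le\sum_{i\ge i_0}|a_i|e^{b_i/2}|g^i|\le\|a\|_\rho\sup_ii^2e^{-b_i/2}<\infty.$$

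So $\mathbb B_0\subset\mathcal R$. The $y_k$ with $k>j+1$ lie in $\mathcal R\cap\mathbb B$, and a.s. their first $n$ coordinates span $\mathbb R^n$ for every $n$. Taking $n=i_0-1$ proves (10).

Now fix the weights, the types and all the $y_k$, outside a null set. The remaining coefficients are $\langle\theta_k^*,\phi_{l_0}\rangle=s_k\zeta_k$, where $s_k=\sigma_{l_0}(\tau_k)$ and the $\zeta_k$ are i.i.d. standard normal. The operator $M$ depends on $\zeta$ only through

$$\Lambda=\sum_kp_ks_k\zeta_ky_k\qquad\text{and}\qquad Z=\sum_kp_ks_k^2\zeta_k^2.$$

Apply (10) to $y_j$ and $y_{j+1}$, recalling that $\inf_ks_k>0$. It follows that the equation $\sum_kp_ks_kc_ky_k=0$ has orthonormal solutions $c,c'\in\ell^2$ with $c_j\ne0$. Write $\zeta=\zeta^\perp+\alpha c+\alpha'c'$, where $\alpha=\sum_kc_k\zeta_k$ and $\alpha'=\sum_kc'_k\zeta_k$. The pair $(\alpha,\alpha')$ is standard bivariate normal and independent of $\zeta^\perp$.

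Given $\zeta^\perp$, the sequence $\Lambda$ is fixed, $Z$ is a strictly convex quadratic polynomial in $(\alpha,\alpha')$, and $s_j\zeta_j$ is a nonconstant affine function of $(\alpha,\alpha')$. On each level ellipse of $Z$, the value $\psi(m_G,C_G)$ is constant, so it equals $s_j\zeta_j$ at no more than two points. In elliptic polar coordinates, the set where equality holds is thus seen to have Lebesgue measure zero. Integrating over the conditioning variables completes the proof. ∎

*Proof of Proposition 2:* If the series diverges, every member of $\mathcal B(a)$ is thick and Proposition 1 applies.

Suppose it converges. For $k\ge0$ put $\beta_k=\frac12\log(1/a_{\lceil2^{k-1}\rceil})$. By Cauchy condensation, $\sum_k2^k/\beta_k<\infty$. Dividing each term by the square root of the tail sum starting at it, and normalizing, gives a law $P_0$ on $\{0,1,\ldots\}$ with $P_0(\{k\})\beta_k/2^k\to\infty$. Let $k(l)=\lfloor\log_2l\rfloor$ and set

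$$\sigma_l(\tau)=e^{-\beta_{k(l)}}+e^{-2^\tau}1\{k(l)=\tau\},\qquad\rho_l=l^2e^{-\beta_{k(l)}},\qquad b_l=\tfrac12\beta_{k(l)},\qquad\kappa=2.$$

Since $\beta_k/2^k\to\infty$, we have $E\|\theta\|^2<\infty$. Condition (i) of Lemma 4 is clear. For large $i$ and $k=k(i)$,

$$\frac{\sigma_i(k)}{\rho_i}\ge i^{-2}e^{\beta_k-2^k}\ge e^{b_i},\qquad\sum_{l>2i}\frac{\sigma_l(k)}{\rho_l}=\sum_{l>2i}l^{-2}<1.$$

So $k\in I_i$ and $b_iP_0(I_i)/i\ge P_0(\{k\})\beta_k/2^{k+2}\to\infty$. By Lemma 4, the atoms are hidden for every $\nu$.

It remains to check that $G_0\in\mathcal B(a)$. A compact $E$ with $G_0(E)>0$ has probability $\delta>0$ under some fixed type. Given a subspace $L$ of dimension at most $n$, where $n\geq 1$, choose a unit vector $h\perp L$ in the span of $\phi_1,\ldots,\phi_{n+1}$. Under that type, $\langle\theta,h\rangle$ is normal with standard deviation at least $e^{-\beta_{k(n+1)}}\ge\sqrt{a_n}$. Since $|\langle\theta,h\rangle|\le\operatorname{dist}(\theta,L)$, we get

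$$\delta\le a_n^{-1/2}\sup_{\theta\in E}\operatorname{dist}(\theta,L).$$

Hence $d_n(E)\ge\delta\sqrt{a_n}\ge a_n$ for large $n$.

On $[0,2\pi]$, take the Fourier basis

$$\phi_1=(2\pi)^{-1/2},\qquad\phi_{2n}(s)=\pi^{-1/2}\cos ns,\qquad\phi_{2n+1}(s)=\pi^{-1/2}\sin ns. \tag{12}$$

Then $\sigma_{2n}=\sigma_{2n+1}$, which gives stationarity. For each type, $\sigma_l$ decays faster than any geometric sequence, so the paths are analytic. ∎

*Proof of Proposition 3:* Follow the proof of Proposition 1 with $\gamma=1$ and $S_N=\Pi_NM\Pi_N^*+N^{-1}I$. Lemma 2 gives $T_N$, and monotonicity of $f$ gives $Ef(T_N\Pi_NM\Pi_N^*T_N)\preceq\varepsilon I$. Only the use of Lemma 3 has to be replaced.

The matrix $f(T_NS_NT_N)-f(T_N^2/N)$ has rank at most $k$ and lies between $0$ and $I$. Let $Q$ project onto the eigenvectors of $T_N$ with $\exp(u_i^N)\le\varepsilon N/2$. Then

$$\varepsilon\operatorname{rank}Q=E\operatorname{tr}Qf(T_NS_NT_N)\le k+\tfrac\varepsilon2\operatorname{rank}Q.$$

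Thus $\operatorname{rank}Q\le2k/\varepsilon$, and $u_n^N\to\infty$ for every $n>2k/\varepsilon$. If (8) failed, the set $E$ in (9) would have positive probability and $d_n(E)=0$ for some $n$. It would then lie in a finite dimensional subspace, contrary to hypothesis. So (8) holds, and (4) follows as before. ∎

*Proof of Proposition 4:* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\xi$ on $L^2(D)$. Below, $c_1,c_2,\ldots$ are positive constants. We first show that

$$\lambda_n\ge n^{-c_1n},\qquad n\ge2. \tag{13}$$

Bounds of this kind are classical (see Aurzada et al., 2009, Remark 1.4). We include a proof under our hypotheses.

There is a compact set $B$ of positive Lebesgue measure on which the spectral measure dominates a multiple of Lebesgue measure. Thus $\operatorname{Var}\langle\xi,h\rangle\ge c_2\int_B|\hat h|^2$, where $\hat h$ is the Fourier transform of $h$. Choose $\delta>0$ so that $B\subset[-1/\delta,1/\delta]^d$ and $D$ contains a cube of side $\delta$ parallel to the axes. Let $h$ take values $h_0,\ldots,h_{n-1}$ on $n$ subcubes of side $\delta/n$, adjacent along the first axis, and vanish elsewhere. With $q(z)=\sum_kh_kz^k$,

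$$\|h\|^2=(\delta/n)^d\sum_kh_k^2,\qquad|\hat h(\omega)|\ge\{\delta/(2n)\}^d\,|q(e^{i\delta\omega_1/n})|\quad\text{for }\omega\in B.$$

On at least half of $B$, the function $|q(e^{i\delta\omega_1/n})|^2$ is at most twice its average over $B$. The projection of that subset onto the first axis has measure bounded below, so it contains $n$ points at mutual distance at least $c_3/n$. Their images on the unit circle are at least $c_4/n^2$ apart. Lagrange interpolation at these points gives

$$\sum_kh_k^2\le\max_{|z|=1}|q(z)|^2\le n^{c_5n}\int_B|q(e^{i\delta\omega_1/n})|^2\,d\omega.$$

The max–min principle now yields (13), where we may assume $c_1\ge1$.

Using the first $n$ Karhunen–Loève coordinates, with $n=\lfloor t/(c_1\log t)\rfloor$, we obtain for large $t$

$$\sup_{h\in H}P(\|\xi-h\|\le e^{-t})\le(e^{-t}\lambda_n^{-1/2})^n\le e^{-nt/2}.$$

Fix $b>0$ and put $P_b(\cdot)=P\{g(\xi)\in\cdot\,,\ \sup_D|\xi|\le b\}$. The inverse of $g$ is Lipschitz on $g([-b,b])$. So for large $t$, every ball of radius $2e^{-t}$ has $P_b$-mass at most $\exp(-c_6t^2/\log t)$.

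Let $E$ be thin and put $n(t)=\#\{n\ge0:d_n(E)\ge e^{-t}\}$. Thinness says that $\int_1^\infty n(t)t^{-2}dt<\infty$. Since $\int^\infty dt/(t\log t)=\infty$, it follows that $\liminf_{t\to\infty}n(t)\log t/t=0$. The set $E$ is bounded and lies within $e^{-t}$ of a subspace of dimension at most $n(t)$. For large $t$ it is therefore covered by $e^{2tn(t)}$ balls of radius $2e^{-t}$. Hence

$$P_b(E)\le\liminf_{t\to\infty}\exp\{2tn(t)-c_6t^2/\log t\}=0.$$

Letting $b\to\infty$ completes the proof. ∎

*Proof of Proposition 5:* The assertion for $G_0$ follows from Propositions 1 and 4. Both base measures are mixtures of Gaussian measures of infinite rank, so Proposition 3 covers the truncations.

In the basis (12), $\widetilde G_0$ has the form of Lemma 4, with $P_0$ uniform on $(0,1)$ and $\sigma_l(\tau)=\exp(-\tau\lfloor l/2\rfloor^2)$. Take

$$\rho_l=\exp(-l^{7/4}),\qquad b_l=\tfrac12l^{7/4},\qquad\kappa=18^4.$$

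Condition (i) holds for every $\tau>0$. Let $i>16$ and $i^{-1/4}\le\tau\le2i^{-1/4}$. Then $\sigma_i(\tau)\ge\exp(-i^{7/4}/2)=e^{b_i}\rho_i$. For $l>\kappa i$,

$$\tau\lfloor l/2\rfloor^2\ge\tfrac19(l/i)^{1/4}\,l^{7/4}\ge2l^{7/4},$$

so that $\sum_{l>\kappa i}\sigma_l(\tau)/\rho_l\le\sum_{l\ge2}\exp(-l^{7/4})<1$. Thus $P_0(I_i)\ge i^{-1/4}$ and $b_iP_0(I_i)/i\ge\frac12\sqrt i\to\infty$. Lemma 4 applies. ∎
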